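# The Asymptotically Safe Missingness Rate Without Overlap in Sobolev Regression Models, and a Saint-Venant Inequality of Every Integer Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Precision guarantees for outcomes missing at random usually require a lower bound on the observation probability. We remove that bound and determine which missingness rates remain safe for estimating a mean. The covariates have a continuous positive density on the $d$-dimensional cube or torus. The regression function has Sobolev seminorm at most $L$, of integer order $s>d/2$. The outcome has bounded mean, bounded conditional variance, and variance at most $V$. As $n\to\infty$ and $q\to0$, the minimax mean squared error over all mechanisms with missingness rate at most $q$ is
$$(1+o(1))\{V/n+\kappa L^2q^{1+2s/d}\}.$$
The largest rate that guarantees a given share of the complete-data precision is therefore asymptotic to a constant times $n^{-d/(d+2s)}$. Undersmoothed spline imputation attains the bound without knowing the mechanism, the density, $q$, or $L$. The constant $\kappa$ has a closed form on the torus and when missingness stays away from the boundary of the cube; otherwise it has an exact variational form. The closed form rests on a sharp inequality, which we prove for all integers $s,d\ge1$. Among functions on $\mathbb R^d$ that vanish outside a set of given volume, the ratio of the $L^1$ norm to the Sobolev seminorm of order $s$ is largest exactly for multiples of translated and rescaled copies of $(1-|x|^2)_+^s$. This extends Saint-Venant's inequality to every polyharmonic operator.

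**Keywords:** information loss; isoperimetric inequality; minimax risk; missing at random; polyharmonic operator; positivity

## 1. Introduction

A small percentage of missing outcomes is usually taken to be harmless. Suppose that a registry lacks the outcome for three patients in a hundred, and that the measurement is almost never attempted in patients of a certain age and weight. The data may well be missing at random (MAR), but nobody can defend a positive lower bound on the probability of observation. How small must the percentage be before it stops mattering who the missing patients are?

The percentage alone is known to be a poor guide [1]. Nakamura [2] computes the range of efficiency bounds over all MAR mechanisms that share a missingness rate and a floor on the observation probability. He calls a rate *guaranteed* when the adverse end of this envelope meets a precision requirement. His Theorem 2 shows that, without the floor, no positive rate gives a universal guarantee.

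That impossibility concerns efficiency bounds, in which the sample size has already been sent to infinity. A study has a given size, and it can lose a small part of the covariate space if the regression function can be interpolated across the gap. Without any smoothness, a bounded outcome leaves an uncertainty of order $q$ in the mean [3], so rates well below $n^{-1/2}$ are harmless. This article determines how much further smoothness moves the threshold, including the leading constant.

Earlier work treats weak overlap through the tails of the observation probability [4,5], bounds the contribution of a given unobserved region by smoothness [6], and studies minimax extrapolation beyond the region of overlap [7]. Minimax linear weights give nearly optimal inference conditionally on the design [8,9], and their augmented form is efficient under Donsker conditions when the ideal weights are square integrable [10]. Closest to our setting, Mou et al. [11] obtain bounds, optimal up to constants, for a given mechanism and a reproducing kernel model. Their kernel ridge estimators need no knowledge of the mechanism, and our estimator is of the same type. Here only the overall rate is given. We must therefore find the worst mechanism, which means finding the region of given volume over which interpolation can err the most.

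For one derivative this is Saint-Venant's problem of maximal torsional rigidity, which Pólya solved by symmetrization [12]. Symmetrization does not preserve higher derivatives, and the higher-order operators have no general maximum principle [13]. For two derivatives, Ashbaugh et al. [14] recently proved that the ball maximizes the mean deflection of a uniformly loaded clamped plate. The statistical problem calls for $s>d/2$ derivatives, so those results reach at most three covariates. We know of no earlier solution for $s\ge3$ and $d\ge2$.

Our proof averages a one-dimensional inequality over lines, a device used for Hardy and Rellich inequalities by Davies [15] and Owen [16]. The one-dimensional inequality comes from a classical polynomial eigenvalue calculation; see [17] for fractional analogs. The new point is that this average loses nothing on a ball and is controlled by a renormalized potential of the region. The same potential occurs in the theory of the logarithmic Laplacian [18]. It can be handled by rearrangement even though the function itself cannot.

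The results are as follows. Theorem 1 is the geometric inequality, with its equality cases, for all integer orders and all dimensions. The remaining theorems concern a Sobolev regression model of integer order $s>d/2$, a continuous positive covariate density on the cube or torus, and a rate tending to zero. Theorem 2 gives the exact asymptotic minimax risk, and Corollary 2 gives the safe rate. Theorem 3 shows that, when boundary effects are excluded and the rate is at least of the critical order, every least favorable mechanism asymptotically deletes a single ball. Theorem 4 shows that spline imputation attains the bound. All proofs are in Supplementary Sections S1–S4 below.

## 2. Precision Without an Overlap Floor

### 2.1. Data and Assumptions

We observe $n$ independent copies of $(W,R,RY)$, where $R$ indicates whether the outcome $Y$ was recorded. The target is $\theta=E(Y)$. Write $m(W)=E(Y\mid W)$ and $\pi(W)=P(R=1\mid W)$.

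The covariate takes values in a set $D$, and outcomes can be missing only when $W$ lies in a closed set $K\subseteq D$. We consider three settings.

- **Periodic:** $D=K$ is the unit torus of dimension $d$.
- **Interior:** $D=[0,1]^d$, and $K\subset(0,1)^d$ is the closure of a nonempty open set.
- **Boundary:** $D=K=[0,1]^d$.

For an integer $s\ge1$, let $H^s$ be the usual Sobolev space, and put
$$|v|_s^2=\int\sum_{|\alpha|=s}\frac{s!}{\alpha!}(\partial^\alpha v)^2,\qquad \gamma=1+\frac{2s}{d}. \tag{1}$$
The integral is over the domain of $v$, and $\langle\cdot,\cdot\rangle_s$ is the associated bilinear form. We write $|A|$ for Lebesgue measure, $\mathbb B$ for the unit ball, and $\omega_d=|\mathbb B|$.

**Assumption 1 (MAR).** $R$ and $Y$ are conditionally independent given $W$.

**Assumption 2 (covariates).** $W$ has a fixed density $f$ that is continuous and strictly positive on $D$.

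**Assumption 3 (outcome).** For an integer $s>d/2$ and fixed positive constants $L,M,V,\sigma^2$ with $\sigma^2\ge V$,
$$m\in H^s(D),\quad |m|_s\le L,\quad |\theta|\le M,\quad \operatorname{Var}(Y)\le V,\quad \operatorname{Var}(Y\mid W)\le\sigma^2 .$$

Let $\mathcal P$ be the set of complete-data laws satisfying Assumptions 2 and 3. The admissible mechanisms are the measurable functions in
$$\Pi(q)=\{\pi:\ 0\le\pi\le1,\ \ \pi=1\text{ outside }K,\ \ E[1-\pi(W)]\le q\}. \tag{2}$$
They are subject to no floor and no smoothness condition.

### 2.2. Risk and Information Retention

The adverse end of the envelope at sample size $n$ is the minimax risk
$$\mathcal R_n(q)=\inf_{\hat\theta}\ \sup_{P\in\mathcal P,\ \pi\in\Pi(q)}E(\hat\theta-\theta)^2. \tag{3}$$
We write $\mathcal R_n(\pi)$ for the minimax risk over $\mathcal P$ when the mechanism is known to be $\pi$.

In place of the ratio of efficiency bounds in [2], we use a ratio of minimax risks. For a requirement $\rho_0\in(0,1)$, the guaranteed retention and the guaranteed threshold are
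$$\rho_n(q)=\frac{\mathcal R_n(0)}{\mathcal R_n(q)},\qquad q_G^*(n)=\sup\{q\in[0,1]:\rho_n(q)\ge\rho_0\}. \tag{4}$$

## 3. The Sharp Envelope

### 3.1. Worst Region of a Given Volume

Define
$$\tau_{s,d}=\frac{\omega_d^{-2s/d}}{\prod_{j=0}^{s-1}(d+2j)(d+2j+2)}. \tag{5}$$

**Theorem 1 (Saint-Venant inequality of every integer order).** Let $s,d\ge1$ be any integers. If $u\in H^s(\mathbb R^d)$ and $\Omega=\{u\ne0\}$ has finite measure, then
$$\Big(\int|u|\Big)^2\le\tau_{s,d}\,|\Omega|^{1+2s/d}\,|u|_s^2. \tag{6}$$
For $u\neq0$, equality holds if and only if $u(x)=c\,(t^2-|x-x_0|^2)_+^s$ almost everywhere, for some $c\neq0$, $t>0$, and $x_0\in\mathbb R^d$.

The set $\Omega$ need not be open, bounded, or connected, and $u$ may change sign.

To see the classical form, let $u$ solve $(-\Delta)^su=1$ on a bounded open set $A$ with Dirichlet conditions. Then $|u|_s^2=\int u$, so (6) gives $\int u\le\tau_{s,d}|A|^{1+2s/d}$. The ball therefore maximizes polyharmonic torsional rigidity among sets of given volume.

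**Corollary 1 (width of the identified set).** Take the interior setting with uniform covariates, any $q$, and any $\pi\in\Pi(q)$. Suppose that $|m_1|_s,|m_2|_s\le L$ and that $m_1=m_2$ almost everywhere on $\{\pi>0\}$. Then
$$|Em_1(W)-Em_2(W)|\le2L(\tau_{s,d}\,q^\gamma)^{1/2}.$$
Some $\pi,m_1,m_2$ attain this bound whenever $K$ contains a ball of volume $q$.

### 3.2. Minimax Risk at a Given Rate

Let $j(x)$ be the number of coordinates of $x\in[0,1]^d$ that equal 0 or 1, and put $j(x)=0$ on the torus. Near $x$, the domain is congruent to the cone $C_j=[0,\infty)^j\times\mathbb R^{d-j}$ with $j=j(x)$. Define
$$\tau^{(j)}=\sup\Big\{\Big(\int_{C_j}v\Big)^2:\ v\in H^s(C_j),\ |v|_s\le1,\ |\{v\ne0\}|\le1\Big\}, \tag{7}$$
$$\kappa=\sup_{x\in K}\ \tau^{(j(x))}f(x)^{1-2s/d}. \tag{8}$$
These constants are positive and finite (Section S2.1). Theorem 1 gives $\tau^{(0)}=\tau_{s,d}$.

**Theorem 2 (adverse envelope without overlap).** Under Assumptions 1–3, in each of the three settings and for every sequence $q_n\to0$,
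$$\mathcal R_n(q_n)=(1+o(1))\Big\{\frac Vn+\kappa L^2q_n^{1+2s/d}\Big\}. \tag{9}$$
In the periodic and interior settings,
$$\kappa=\tau_{s,d}\,\big(\min\nolimits_Kf\big)^{1-2s/d}. \tag{10}$$
Formula (9) also holds if $\Pi(q_n)$ is restricted to strictly positive mechanisms.

No relation between $q_n$ and $n$ is required. The last sentence shows that the second term remains even when $\theta$ is identified under every admissible mechanism.

### 3.3. The Safe Missingness Rate

**Corollary 2 (guaranteed threshold).** Under Assumptions 1–3, for every $\rho_0\in(0,1)$,
$$q_G^*(n)=(1+o(1))\left\{\frac{1-\rho_0}{\rho_0}\cdot\frac{V}{\kappa L^2\,n}\right\}^{d/(d+2s)}. \tag{11}$$

Retention thus tends to one when $q_n=o(n^{-d/(d+2s)})$, and to zero when $q_nn^{d/(d+2s)}\to\infty$. A study can afford to lose a number of outcomes of order $n^{2s/(d+2s)}$. Since $s>d/2$, this exceeds $\sqrt n$.

### 3.4. Least Favorable Mechanisms

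**Theorem 3 (the worst mechanism deletes a ball).** Suppose Assumptions 1–3 hold in the periodic or interior setting. Let $q_n\to0$ with $\liminf nq_n^\gamma>0$, and let $\pi_n\in\Pi(q_n)$.

(i) If $\mathcal R_n(\pi_n)/\mathcal R_n(q_n)\to1$, there are balls $B_n$ with centers $x_n$ such that
$$E\big|1-\pi_n(W)-1_{B_n}(W)\big|=o(q_n),\qquad f(x_n)\to\min\nolimits_Kf. \tag{12}$$

(ii) If $\pi_n=1-1_{B_n}$ for balls $B_n\subseteq K$ of probability $q_n$ whose centers satisfy $f(x_n)\to\min_Kf$, then $\mathcal R_n(\pi_n)/\mathcal R_n(q_n)\to1$.

## 4. Estimation by Spline Imputation

Let $P_n$ denote the sample average. Fit a smoothing spline [19] to the complete records and impute its fitted values:
$$\hat m=\operatorname*{argmin}_{g\in H^s(D)}\ P_n[R\{Y-g(W)\}^2]+\lambda_n|g|_s^2,\qquad \hat\theta=P_n[RY+(1-R)\hat m(W)]. \tag{13}$$
The estimate has the form $n^{-1}\sum_iR_ic_iY_i$, with weights $c_i$ that do not depend on the outcomes. If the minimizer is not unique, or if some $R_i|c_i|$ exceeds $n$, set $\hat\theta=0$.

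Let $\bar Y$ be the mean of all $n$ outcomes, observed or not, and put $\delta_n^2=n^{-1}+q_n^\gamma$.

**Theorem 4 (one estimator attains the envelope).** Suppose Assumptions 1–3 hold, $q_n\to0$, and
$$n\lambda_n\to\infty,\qquad n^{2s/(d+2s)}\lambda_n\to0. \tag{14}$$
There are nonrandom numbers $\beta_n(P,\pi)$ such that, uniformly over $P\in\mathcal P$ and $\pi\in\Pi(q_n)$,
$$E(\hat\theta-\bar Y-\beta_n)^2=o(\delta_n^2),\qquad \beta_n^2\le\kappa L^2q_n^\gamma+o(\delta_n^2). \tag{15}$$

To first order, the imputed mean is the complete-data mean plus a deterministic shift. The choice $\lambda_n=(\log n)/n$ satisfies (14) and uses none of $\pi$, $f$, $q_n$, $L$, or $V$.

## 5. Illustrations

Table 1 evaluates the exponent in (11) and the constant (5). With uniform covariates in the periodic or interior setting, $\kappa=\tau_{s,d}$.

**Table 1.** Order of the safe rate and the geometric constant.

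| $d$ | $s$ | Order of $q_G^*(n)$ | $1/\tau_{s,d}$ |
|---|---|---|---|
| 1 | 1 | $n^{-1/3}$ | $12$ |
| 1 | 2 | $n^{-1/5}$ | $720$ |
| 2 | 2 | $n^{-1/3}$ | $192\pi^2$ |
| 2 | 3 | $n^{-1/4}$ | $9216\pi^3$ |
| 3 | 3 | $n^{-1/3}$ | $58800\pi^2$ |
| 4 | 3 | $n^{-2/5}$ | $92160(\pi^2/2)^{3/2}$ |

Note. In this table $\pi$ is the numerical constant.

A gap at the edge of the covariate space requires extrapolation and costs more. For a single covariate the cost is explicit (Section S4.3):
$$\tau^{(1)}=\frac1{(2s+1)(s!)^2}=\binom{2s}{s}^2\tau_{s,1}. \tag{16}$$
With $s=2$ and a uniform covariate, allowing the gap to reach an endpoint divides the asymptotic safe rate by $36^{1/5}\approx2.05$. In any dimension, restricting $(1-|x|^2)_+^s$ to $C_j$ shows that $\tau^{(j)}\ge2^{2sj/d}\tau_{s,d}$.

## 6. Discussion

The worst mechanism depends on what is assumed. Under an overlap floor, it withholds the units with the largest residual variance [2]. Under smoothness alone, and away from the boundary, it withholds one round neighborhood where the covariates are sparsest. The loss is then a bias, so the tolerable percentage falls as the study grows.

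The condition $s>d/2$ marks the range in which Sobolev smoothness improves the order of the threshold. A bump of fixed height and radius $t$ has squared seminorm proportional to $t^{d-2s}$. When $s\le d/2$, a bump of small fixed height therefore fits into an arbitrarily small gap and produces a bias of order $q$.

Several limitations remain.

- Formula (11) is asymptotic, and we give no rate for its remainder.
- Using it for planning requires values of $L$, $V$, and $f$. The data cannot verify a smoothness bound inside an unobserved region.
- Densities that approach zero and noninteger orders of smoothness are not covered.
- For $d\ge2$, we have not found a closed form for the boundary constants or the shapes that attain them.

## 7. Conclusions

In a Sobolev regression model of integer order $s>d/2$, with a continuous positive covariate density on the cube or torus, there is a safe missingness rate that requires no overlap. It decreases as $n^{-d/(d+2s)}$, and spline imputation delivers the corresponding guarantee. Away from boundaries, its leading constant is given by a Saint-Venant inequality that holds for all integer orders and all dimensions.

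## Supplementary Materials

### S1. Proof of Theorem 1 and Corollary 1

We use the Riesz rearrangement inequality in the following form [20, Theorems 3.7 and 3.9]. Let $g_1,g_2\ge0$ be integrable and nonzero, with symmetric decreasing rearrangements $g_1^*,g_2^*$. Let $k\ge0$ be bounded, radial, and nonincreasing, with limit zero at infinity. Then
$$\int g_1\,(k*g_2)\le\int g_1^*\,(k*g_2^*).$$
If $k$ is strictly decreasing, equality forces $g_1$ and $g_2$ to be a common translate of $g_1^*$ and $g_2^*$.

#### S1.1. An Inequality on an Interval

**Lemma S1.** If $w\in H^s(a,b)$ and $w,\dots,w^{(s-1)}$ vanish at both endpoints, then
$$\int_a^b(w^{(s)})^2\,dt\ \ge\ (2s)!\int_a^b\frac{w(t)^2}{\{(t-a)(b-t)\}^s}\,dt .$$
Equality holds for $w=\{(t-a)(b-t)\}^s$.

*Proof.* Both sides scale in the same way, so take $(a,b)=(-1,1)$ and put $\phi=(1-t^2)^s$. For a polynomial $p$, let $Tp=(-1)^s(\phi p)^{(2s)}$. Integration by parts gives
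$$\int\phi\,p_1\,Tp_2=\int(\phi p_1)^{(s)}(\phi p_2)^{(s)},$$
so $T$ is symmetric in $L^2(\phi\,dt)$. It maps $t^k$ to $\{(k+2s)!/k!\}\,t^k$ plus terms of lower degree. On polynomials of degree at most $N$, its eigenvalues are therefore $(k+2s)!/k!\ge(2s)!$ for $0\le k\le N$. This proves the inequality for $w=\phi p$, with equality for $p=1$.

For general $w$, the function $w^{(s)}$ is orthogonal to all polynomials of degree less than $s$. So are the partial sums of its Legendre series. Integrating these sums $s$ times from $-1$ gives polynomials that vanish to order $s$ at both endpoints, and hence have the form $\phi p$. They converge to $w$ uniformly, and their $s$th derivatives converge in $L^2$. Fatou's lemma completes the proof. ∎

#### S1.2. Averaging over Lines

Take a Borel version of $u\ne0$, and rescale so that $|\Omega|=\omega_d$. Write $\operatorname{av}_e$ for the uniform average over unit vectors $e$. Define the Borel functions
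$$r(x,e)=\sup\Big\{t\ge0:\int_0^t1_{\Omega^c}(x+ye)\,dy=0\Big\},\qquad G(x)=\exp\{2\operatorname{av}_e\log r(x,e)\}.$$
Polar coordinates give $\operatorname{av}_er(x,e)^d\le|\Omega|/\omega_d=1$. Thus $G$ is well defined and $0\le G\le1$.

Fix $e$. On almost every line with direction $e$, the set $\Omega$ has finite length, and $u$ agrees almost everywhere with some $w\in H^s(\mathbb R)\subset C^{s-1}(\mathbb R)$ satisfying $w^{(s)}=\partial_e^su$. On such a line, let $F$ be the support of length measure restricted to $\Omega^c$. By continuity, $w=0$ on $F$. The closed set $F$ has no isolated points, so $w',\dots,w^{(s-1)}$ also vanish on $F$.

The complement of $F$ in the line is a union of bounded open intervals $(a,b)$. At the point $x$ with coordinate $t\in(a,b)$, we have $r(x,e)=b-t$ and $r(x,-e)=t-a$. Apply Lemma S1 on each interval and integrate over the lines:
$$\int(\partial_e^su)^2\ge(2s)!\int_\Omega\frac{u(x)^2}{\{r(x,e)r(x,-e)\}^s}\,dx. \tag{S1}$$

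Write $(a)_s=a(a+1)\cdots(a+s-1)$. Then
$$\operatorname{av}_e(e\cdot\xi)^{2s}=\frac{(1/2)_s}{(d/2)_s}|\xi|^{2s},\qquad (2s)!=4^ss!\,(1/2)_s .$$
Average (S1) over $e$, using Plancherel's theorem on the left and Jensen's inequality on the right. This gives
$$|u|_s^2\ge c_{s,d}\int_\Omega u^2G^{-s},\qquad c_{s,d}=4^ss!\,(d/2)_s. \tag{S2}$$
In particular, $G>0$ almost everywhere on $\Omega$. By the Cauchy–Schwarz inequality,
$$\Big(\int|u|\Big)^2\le\frac{Z}{c_{s,d}}\,|u|_s^2,\qquad Z=\int_\Omega G^s. \tag{S3}$$

For the unit ball, the intersecting chords theorem gives
$$r_{\mathbb B}(x,e)\,r_{\mathbb B}(x,-e)=1-|x|^2\qquad(x\in\mathbb B) \tag{S4}$$
for every $e$. Its function $G$ is therefore $1-|x|^2$, and its value of $Z$ is
$$Z_{\mathbb B}=\int_{\mathbb B}(1-|x|^2)^s\,dx=\frac{\omega_d\,s!}{(d/2+1)_s}=c_{s,d}\,\tau_{s,d}\,\omega_d^\gamma .$$
It remains to prove that $Z\le Z_{\mathbb B}$.

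#### S1.3. Rearranging the Weight

For $0<\epsilon\le1$, put $k_\epsilon(z)=\{\omega_d(|z|^d+\epsilon)\}^{-1}$. In polar coordinates about $x$,
$$(k_\epsilon*1_\Omega)(x)+\log\epsilon\ \ge\ \operatorname{av}_e\log\{r(x,e)^d+\epsilon\}\ \ge\ \tfrac d2\log G(x). \tag{S5}$$
For the ball and $x\in\mathbb B$, the first inequality is an equality. By (S4), the common value decreases to $\frac d2\log(1-|x|^2)$ as $\epsilon\downarrow0$.

Let $g=G^s1_\Omega/Z$. This is a bounded probability density, and $g^*$ vanishes outside $\mathbb B$. Define
$$\Delta=\int g^*(k_1*1_{\mathbb B})-\int g\,(k_1*1_\Omega)\ \ge0 .$$
The kernel
$$k_\epsilon(z)-k_1(z)=\frac{1-\epsilon}{\omega_d(|z|^d+\epsilon)(|z|^d+1)}$$
is nonnegative, radial, and nonincreasing. Applying the Riesz inequality to it gives
$$\int g\,(k_\epsilon*1_\Omega)\le\int g^*(k_\epsilon*1_{\mathbb B})-\Delta .$$
Add $\log\epsilon$, use (S5), and let $\epsilon\downarrow0$ by monotone convergence:
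$$\int g\log G\le\int g^*\log(1-|x|^2)-\frac{2\Delta}d .$$

Now $\log Z=s\int g\log G-\int g\log g$, and rearrangement preserves $\int g\log g$. Therefore
$$\log Z\le\int g^*\log\frac{(1-|x|^2)^s}{g^*}-\frac{2s\Delta}{d}\le\log Z_{\mathbb B}-\frac{2s\Delta}{d},$$
where the last step is Jensen's inequality. Together with (S3), this proves (6).

#### S1.4. Equality and Corollary 1

On each chord $(a,b)$ of $\mathbb B$, the function $(1-|x|^2)_+^s$ equals $\{(t-a)(b-t)\}^s$. Lemma S1 and (S4) then give equality in (S1)–(S3), and hence in (6).

Conversely, equality in (6) forces $\Delta=0$. Since $k_1$ is strictly decreasing, $\Omega$ is a ball up to a null set, and we may take it to be $\mathbb B$. Equality in the Cauchy–Schwarz step gives $|u|=c(1-|x|^2)_+^s$. The sign of $u$ is then locally in $H^1$ on the connected set $\mathbb B$ and takes only the values $\pm1$, so it is constant. ∎

For Corollary 1, the difference $m_1-m_2$ vanishes almost everywhere outside $\{\pi=0\}$, which is a subset of $K$ with measure at most $q$. Extend the difference by zero to $\mathbb R^d$ and apply (6). For equality, delete a ball of volume $q$, and let $m_1=-m_2$ be its extremal function with seminorm $L$. ∎

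### S2. Reduction to the Geometric Problem

From here on $s>d/2$, and Sobolev functions are represented by their continuous versions.

#### S2.1. A Local Bound and the Cone Constants

**Lemma S2.** Let $Q=[0,1]^d$ and $\Lambda\ge1$. There are an integer $J$ and a constant $C$, depending only on $s,d,\Lambda$, with the following property. Suppose a measure $\mu$ on $Q$ has mass at least $1/\Lambda$, and $\mu(Q')\le\Lambda|Q'|$ for every grid cube $Q'$ of side $1/J$. Then
$$\|v\|_{H^s(Q)}^2\le C\Big(\int v^2\,d\mu+|v|_s^2\Big)\qquad\text{for all }v\in H^s(Q).$$

*Proof.* Otherwise, taking $J=C=k$ gives measures $\mu_k$ and functions $v_k$ with $\|v_k\|_{H^s}=1$ and $\int v_k^2d\mu_k+|v_k|_s^2<1/k$. By the compact Sobolev embeddings, a subsequence converges uniformly and in $H^{s-1}$. Since $|v_k|_s\to0$, it converges in $H^s$ to a nonzero polynomial $p$.

Along a further subsequence, $\mu_k$ converges weakly to a nonzero measure $\mu$ with density at most $\Lambda$. Then $\int p^2d\mu=0$. This is impossible because the zero set of $p$ is Lebesgue null. ∎

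The constants (7) have three properties that we need.

*Finiteness and scaling.* Suppose $|\{v\ne0\}|\le1/2$. On each unit cube of $C_j$, apply Lemma S2 to Lebesgue measure restricted to $\{v=0\}$. Summing gives $\|v\|_2^2\le C|v|_s^2$, so $(\int v)^2\le C|v|_s^2$. By dilation, $\tau^{(j)}$ is finite and
$$\Big(\int_{C_j}v\Big)^2\le\tau^{(j)}\,|\{v\ne0\}|^\gamma\,|v|_s^2. \tag{S6}$$

*Compact support.* Multiplication by smooth cutoffs of growing radius approximates $v$ in $H^s$ and in $L^1$ without enlarging $\{v\ne0\}$. The supremum in (7) may therefore be taken over compactly supported functions.

*Monotonicity.* A compactly supported function can be translated away from one additional face. Hence $\tau^{(j)}\le\tau^{(j+1)}$.

#### S2.2. The Penalized Problem

Let $q_n\to0$, and let $\lambda=\lambda_n$ satisfy (14). Choose $h=h_n$, the reciprocal of an integer, with
$$h^d\sim\frac{4}{\min_Df}\,\max\{q_n,\ n^{-1/\gamma}\}.$$
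Then
$$h\to0,\qquad h^{d+2s}\asymp\delta_n^2,\qquad \eta:=\lambda/h^{2s}\to0,\qquad nh^d\ge n^{2s/(d+2s)} \tag{S7}$$
for large $n$. Call the grid cubes of side $h$ *cells*. For large $n$, every cell $Q$ and every $\pi\in\Pi(q_n)$ satisfy
$$E\{\pi(W)1_Q(W)\}\ge P(W\in Q)/2. \tag{S8}$$
Below, constants $c,C$ do not depend on $n$, $P$, or $\pi$, and the argument $W$ is omitted inside expectations. Define
$$S_n(\pi)=\sup_{v\in H^s(D),\ v\ne0}\ \frac{[E\{(1-\pi)v\}]^2}{|v|_s^2+\lambda^{-1}E(\pi v^2)} .$$

**Lemma S3.** (i) Uniformly over $\pi\in\Pi(q_n)$, we have $S_n(\pi)\le\kappa q_n^\gamma+o(\delta_n^2)$.

(ii) In the periodic or interior setting, suppose that $\liminf nq_n^\gamma>0$, that $\pi_n\in\Pi(q_n)$, and that $S_n(\pi_n)/q_n^\gamma\to\kappa$. Then (12) holds for some balls $B_n$.

*Proof.* We use concentration-compactness in the manner of [21]. It suffices to show that every subsequence of an arbitrary sequence $\pi_n$ has a further subsequence along which the conclusions hold. We may thus assume that $q_n/h^d\to a$.

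*Step 1: rescaling.* Choose maximizers $v_n$, normalized so that the denominator in $S_n(\pi_n)$ equals one. (They exist because Lemma S2 makes the denominator an equivalent squared Hilbert norm.) On $D/h$, put
$$w_n(y)=h^{d/2-s}v_n(hy),\qquad z_n(y)=\{1-\pi_n(hy)\}f(hy).$$
Changing variables gives
$$|w_n|_s\le1,\qquad\int\{f(hy)-z_n\}w_n^2\le\eta,\qquad\int z_n\le\frac{q_n}{h^d},\qquad\Big(\int z_nw_n\Big)^2=\frac{S_n(\pi_n)}{h^{d+2s}}. \tag{S9}$$
By (S8), Lemma S2 applies on every unit cube to the measure $\pi_n(hy)f(hy)\,dy$. With the Sobolev embedding, it gives
$$\sum_Q\sup_Qw_n^2\le C\|w_n\|_{H^s}^2\le C. \tag{S10}$$
We may assume that $|\int z_nw_n|\to\ell$. For part (i), we must show that $\ell^2\le\kappa a^\gamma$.

*Step 2: clusters.* Fix $\epsilon>0$. By (S10), $|w_n|$ exceeds $\epsilon$ on at most $C/\epsilon^2$ unit cubes. Pass to a subsequence along which their number is constant and each pairwise distance either stays bounded or tends to infinity. Group cubes at bounded distance into clusters $k=1,\dots,N$. Choose a lattice point $y_{n,k}$ in each cluster, and assume that $hy_{n,k}\to x^{(k)}$.

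Translate by $-y_{n,k}$. The distance from the origin to each face is an integer, which along a subsequence is constant or tends to infinity. The translated domains therefore converge to a product of lines and half-lines, with at most $j(x^{(k)})$ half-line factors. On the torus the limit is $\mathbb R^d$.

Along a further subsequence, the translated $w_n$ converge locally uniformly, and weakly in $H^s$ on bounded sets, to a function $w^{(k)}\in H^s$ on the limit domain. This function is nonzero because its supremum is at least $\epsilon$ in absolute value. The translated $z_n$ converge weak-$*$ in $L^\infty$ to some $z^{(k)}$ with $0\le z^{(k)}\le f(x^{(k)})$.

*Step 3: the limits live in empty regions.* Since $\eta\to0$, (S9) implies that $z^{(k)}=f(x^{(k)})$ almost everywhere on $\Omega_k=\{w^{(k)}\ne0\}$. In particular, $x^{(k)}\in K$. Put
$$a_k=f(x^{(k)})|\Omega_k|>0,\qquad e_k=|w^{(k)}|_s^2,\qquad I_k=f(x^{(k)})\int w^{(k)}.$$
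Balls of any fixed radius about different cluster points are eventually disjoint. Weak convergence and lower semicontinuity therefore give $\sum_ka_k\le a$ and $\sum_ke_k\le1$. By (S6), the monotonicity of $\tau^{(j)}$, and (8),
$$I_k^2\le\kappa\,e_k\,a_k^\gamma. \tag{S11}$$

Outside balls of a sufficiently large fixed radius about the cluster points, $|w_n|\le\epsilon$. Let $n\to\infty$, and then let the radius grow. This gives
$$\ell\le\epsilon a+\sum_k|I_k|\le\epsilon a+\Big(\kappa\sum_ka_k^\gamma\Big)^{1/2}\le\epsilon a+(\kappa a^\gamma)^{1/2}.$$
Letting $\epsilon\downarrow0$ proves (i).

*Step 4: equality.* Under the hypotheses of (ii), $a>0$ and $\ell^2=\kappa a^\gamma$. Choose $\epsilon<\ell/a$, so that at least one cluster exists, and label it 1. Repeat Steps 2 and 3 with smaller thresholds along further subsequences, always keeping the points $y_{n,1}$. The quantities $I_1,a_1,e_1$ do not change. Letting the threshold tend to zero gives
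$$(\kappa a^\gamma)^{1/2}\le|I_1|+\{\kappa(1-e_1)(a-a_1)^\gamma\}^{1/2}\le\big[\kappa\{a_1^\gamma+(a-a_1)^\gamma\}\big]^{1/2}.$$
Because $\gamma>1$ and $a_1>0$, this forces $a_1=a$ and $I_1^2=\kappa a^\gamma$.

The limit domain is $\mathbb R^d$ in these two settings. Equality in (S11) therefore means that $f(x^{(1)})=\min_Kf$ and that $w^{(1)}$ is extremal in Theorem 1. Hence $\Omega_1$ is a ball.

Put $B_n=h(y_{n,1}+\Omega_1)$. Its center tends to $x^{(1)}$, and both $P(W\in B_n)$ and $E\{(1-\pi_n)1_{B_n}\}$ equal $(a+o(1))h^d$. Thus
$$E|1-\pi_n-1_{B_n}|=E(1-\pi_n)+P(W\in B_n)-2E\{(1-\pi_n)1_{B_n}\}=o(h^d)=o(q_n).\qquad∎$$

### S3. Proof of Theorem 4

*Step 1: a regular design.* Take $J$ from Lemma S2 with $\Lambda=\max\{4/\min f,\ 2\max f\}$. Let $\mathcal G$ be the event on which

- $P_n(R1_Q)\ge P(W\in Q)/4$ for every cell $Q$;
- $P_n1_{Q'}\le2P(W\in Q')$ for every grid cube $Q'$ of side $h/J$;
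- $P_n(1-R)\le h^d$.

This event depends only on the design $(W_i,R_i)_{i\le n}$. By (S7), (S8), and Chernoff's inequality,
$$P(\mathcal G^c)\le Ch^{-d}e^{-cnh^d},$$
which tends to zero faster than any power of $n$.

Define
$$\|v\|_h^2=\|v\|_2^2+h^{2s}|v|_s^2,\qquad A(v,w)=E(\pi vw)+\lambda\langle v,w\rangle_s,\qquad \hat A(v,w)=P_n(Rvw)+\lambda\langle v,w\rangle_s .$$
Apply the Sobolev embedding and Lemma S2 on each rescaled cell. For large $n$,
$$h^d\|v\|_\infty^2\le C\|v\|_h^2,\qquad A(v,v)\ge c\eta\|v\|_h^2,\qquad \hat A(v,v)\ge c\eta\|v\|_h^2\ \text{ on }\mathcal G. \tag{S12}$$

*Step 2: the weights.* Define $u$, and on $\mathcal G$ define $\hat u$, by
$$A(u,v)=E\{(1-\pi)v\},\qquad \hat A(\hat u,v)=P_n\{(1-R)v\}\qquad\text{for all }v\in H^s(D).$$
Both right sides are at most $h^d\|v\|_\infty$ in absolute value. Hence (S12) gives
$$A(u,u)\le Ch^d/\eta,\qquad \hat A(\hat u,\hat u)\le Ch^d/\eta,\qquad\|\hat u\|_\infty\le C/\eta=o(n). \tag{S13}$$

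On $\mathcal G$ the spline is unique and satisfies $\hat A(\hat m,v)=P_n(RYv)$. Taking $v=\hat u$ shows that
$$\hat\theta=P_n\{R(1+\hat u)Y\}.$$
By (S13), the fallback value is not used on $\mathcal G$ for large $n$. On this event,
$$\hat\theta-\bar Y=\hat\beta+\hat N,\qquad \hat\beta=-\lambda\langle\hat u,m\rangle_s,\qquad \hat N=P_n[\{R\hat u-(1-R)\}(Y-m)].$$

Set $\beta_n=-\lambda\langle u,m\rangle_s$. The Cauchy–Schwarz inequality for $A$ gives $S_n(\pi)=\lambda A(u,u)$. Therefore
$$\beta_n^2\le L^2\lambda^2|u|_s^2\le L^2S_n(\pi). \tag{S14}$$
Lemma S3(i) now gives the second assertion of (15).

*Step 3: the noise.* By MAR, the residuals $Y_i-m(W_i)$ are independent and centered given the design, with variances at most $\sigma^2$. Thus (S13) gives
$$E(\hat N^21_{\mathcal G})\le\frac{Ch^d}{n\eta}=\frac{Ch^{d+2s}}{n\lambda}=o(\delta_n^2).$$

*Step 4: the shift is nearly deterministic.* For every $v$,
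$$\hat A(\hat u-u,v)=(P_n-E)\{(1-R-Ru)v\}=:\xi(v).$$
Let $\|\cdot\|_*$ be the Hilbert norm dual to $\|\cdot\|_h$. By (S12), evaluation at a point has squared dual norm at most $Ch^{-d}$. Since $\xi$ is a centered average of independent terms,
$$E\|\xi\|_*^2\le\frac{C}{nh^d}\{E(1-\pi)+E(\pi u^2)\}\le\frac C{n\eta}.$$
On $\mathcal G$, (S12) gives $\|\hat u-u\|_h\le C\|\xi\|_*/\eta$, and so
$$|\hat\beta-\beta_n|\le\lambda Lh^{-s}\|\hat u-u\|_h\le Ch^s\|\xi\|_* .$$
Because $2s>d$ and $n\lambda\to\infty$,
$$E\{(\hat\beta-\beta_n)^21_{\mathcal G}\}\le\frac{Ch^{4s}}{n\lambda}=o(\delta_n^2).$$

*Step 5: the exceptional event.* Assumptions 2 and 3 bound $\|m\|_2$ and $|m|_s$, and hence $\|m\|_\infty$. The weights used never exceed $n$ in absolute value. Given any design, the second moment of $\hat\theta-\bar Y-\beta_n$ is therefore at most $Cn^2$. The event $\mathcal G^c$ contributes $o(1/n)$, which completes the proof. ∎

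### S4. Proofs of the Remaining Results

#### S4.1. Theorem 2

*Upper bound.* Since $\beta_n$ is nonrandom,
$$E(\bar Y-\theta+\beta_n)^2=\operatorname{Var}(Y)/n+\beta_n^2=O(\delta_n^2).$$
Theorem 4 and (S14) therefore give, uniformly in $P$ and $\pi$,
$$E(\hat\theta-\theta)^2\le V/n+L^2S_n(\pi)+o(\delta_n^2). \tag{S15}$$
Lemma S3(i) yields the upper bound in (9).

*Lower bound.* Fix a mechanism $\pi$. Let $u\in H^s(D)$ vanish on $\{\pi>0\}$, with $|u|_s\le L$ and $Eu^2<\min(V,M^2/4)$. Consider the laws
$$Y=\mu\pm u(W)+\varepsilon,\qquad |\mu|\le M/2,\qquad \varepsilon\sim N(0,\,V-\operatorname{Var}u),$$
with $\varepsilon$ independent of $W$. They all belong to $\mathcal P$.

The observed-data law does not depend on the sign, whereas $\theta=\mu\pm Eu$. The risk of any estimator $\tilde\theta$, averaged over the two signs, is thus $E_\mu(\tilde\theta-\mu)^2+(Eu)^2$.

The van Trees inequality [22] bounds the Bayes risk for $\mu$ below by the reciprocal of the sum of the sample and prior Fisher informations. The sample information is at most $n/(V-\operatorname{Var}u)$. The prior density proportional to $(1-4\mu^2/M^2)_+^2$ has information $40/M^2$. Hence
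$$\mathcal R_n(\pi)\ge(Eu)^2+\Big\{\frac n{V-\operatorname{Var}u}+\frac{40}{M^2}\Big\}^{-1}. \tag{S16}$$

Fix $\epsilon\in(0,1)$. Choose $x\in K$, lying in the interior of $K$ in the interior setting, and a compactly supported $v$ on the tangent cone of $D$ at $x$, such that
$$|v|_s\le1,\qquad|\{v\ne0\}|\le1,\qquad f(x)^{1-2s/d}\Big(\int v\Big)^2\ge(1-\epsilon)\kappa .$$
Put
$$t^d=(1-\epsilon)q_n/f(x),\qquad u(w)=Lt^{s-d/2}v\{(w-x)/t\},\qquad\pi=1_{\{u=0\}},$$
with $u=0$ if $q_n=0$. By continuity of $f$, we have $\pi\in\Pi(q_n)$ for large $n$. Also $|u|_s\le L$, $Eu^2\to0$, and
$$(Eu)^2=(1+o(1))L^2f(x)^2t^{d+2s}\Big(\int v\Big)^2\ge(1+o(1))(1-\epsilon)^{1+\gamma}\kappa L^2q_n^\gamma .$$
Insert this in (S16), use $\mathcal R_n(q_n)\ge\mathcal R_n(\pi)$, and let $\epsilon\downarrow0$. This proves (9). Formula (10) follows from Theorem 1 and $1-2s/d<0$.

*Strictly positive mechanisms.* Replace the mechanism just constructed by $\max(\pi,n^{-2})$. The new law of the sample dominates $(1-n^{-2})^n$ times the old law. Every risk is therefore at least $1-1/n$ times its former value. ∎

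#### S4.2. Corollary 2 and Theorem 3

For each $c>0$, Theorem 2 gives
$$\rho_n(cn^{-1/\gamma})\to\frac V{V+\kappa L^2c^\gamma}.$$
The limit is continuous and strictly decreasing in $c$, and $\rho_n(q)$ is nonincreasing in $q$. Solving for the value of $c$ at which the limit equals $\rho_0$ proves Corollary 2.

Under the hypothesis of Theorem 3(i), $\delta_n^2\asymp q_n^\gamma$. Comparing (9) with (S15) gives $S_n(\pi_n)\ge(\kappa-o(1))q_n^\gamma$. Lemma S3 then gives (12).

For Theorem 3(ii), let $u$ be the extremal function of Theorem 1 on $B_n$, with $|u|_s=L$. Then $(Eu)^2\sim\kappa L^2q_n^\gamma$ and $Eu^2\to0$, so (S16) matches (9). ∎

#### S4.3. The Endpoint Constant

Let $d=1$ and $\tau_+=\{(2s+1)(s!)^2\}^{-1}$. By (5), $\tau_{s,1}=\tau_+/\binom{2s}{s}^2$.

Take $v\in H^s(0,\infty)$ with $|\{v\ne0\}|\le1$. Define $F$ as in Section S1.2, and let $a=\min F\le1$. The functions $v,\dots,v^{(s-1)}$ vanish at $a$, so
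$$\int_0^av=\frac{(-1)^s}{s!}\int_0^at^sv^{(s)}(t)\,dt .$$
The restriction of $v$ to $[a,\infty)$ extends by zero to $\mathbb R$, and Theorem 1 applies to it. The Cauchy–Schwarz inequality then gives
$$\Big(\int_0^\infty v\Big)^2\le\{\tau_+a^\gamma+\tau_{s,1}(1-a)^\gamma\}\,|v|_s^2\le\tau_+|v|_s^2 .$$
Equality holds when $v$ vanishes on $[1,\infty)$ and $v^{(s)}(t)=t^s$ on $(0,1)$. This proves (16). ∎
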